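\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\MMD}{MMD}
\DeclareMathOperator{\SW}{SW}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\NN}{\mathrm{NN}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cC}{\mathcal C}

\title{Private Synthetic Data on Low-Dimensional Sets:\\
When ReLU Networks See the Ambient Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
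Ding, He and Zhu showed that private synthetic data for $n$ records in $[-1,1]^d$, tested by norm-bounded two-layer ReLU networks, has minimax error exponent $\min\{1,\frac{d+3}{2d}\}$ in $n\eps$. We determine how far this improves when the records lie on a $k$-dimensional surface of H\"older smoothness $r\ge1$. The optimal exponent is
\[
 \min\Big\{1,\ \frac{k+3}{2k}-\Big(\frac32-r\Big)_+\Big(\frac1k-\frac1d\Big)\Big\}.
\]
For $3\le k<d$, the intrinsic dimension therefore replaces the ambient one if and only if $r\ge3/2$. The lower bound holds on one explicit public surface. One pure private mechanism attains the exponent on arbitrary databases, without knowing the surface, its dimension or its smoothness. In contrast, the exponents for Mat\'ern kernels and sliced Wasserstein-$1$ depend on neither $r$ nor $d$.
\end{abstract}

\noindent\textbf{Keywords:} differential privacy, synthetic data, ReLU networks, intrinsic dimension, cuttings

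\section{Introduction}

A differentially private (DP) synthetic dataset is released once and can then be analyzed freely at no further privacy cost \cite{dwork2014}. Its worst-case accuracy usually deteriorates with the dimension of the records. A common response is that real data occupy a set of much smaller dimension, and that this dimension should govern the error. We test this expectation on the metrics of Ding, He and Zhu \cite{dhz}. It is correct for their Mat\'ern, Laplace and neural tangent kernels and for sliced Wasserstein distance. For their ReLU metric it can fail.

\subsection{Private synthetic data and intrinsic dimension}

Let $\Omega=[-1,1]^d$, let $p_X$ be the empirical measure of a database $X\in\Omega^n$, and put $N=n\eps$. The goal is a private dataset $Y\in\Omega^m$ with $p_Y$ close to $p_X$ in an integral probability metric (IPM). We constrain only the set on which the records lie. They may cluster on it in any way.

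\paragraph{IPM induced by ReLU networks.}
Let $\sigma(t)=t_+$, and let $\cL$ consist of the affine functions $a^\top x+b$ with $\|a\|_1+|b|\le1$. Two-layer networks of unit norm and any width induce the metric \cite[Lemma~3.6]{dhz}
\[
 d_{\NN}(p,q)=\|p-q\|_{\NN},\qquad
 \|\rho\|_{\NN}=\sup_{f\in\cL}\Big|\int\sigma(f)\,d\rho\Big|.
\]
On the full cube, its private minimax exponent is $\min\{1,\frac{d+3}{2d}\}$ \cite[Theorem~3.7]{dhz}. The lower bound there comes from the comparison
\begin{equation}\label{eq:comparison}
 \MMD_{K_{3/2,1}}(p,q)\le C_d\,d_{\NN}(p,q)
\end{equation}
with the maximum mean discrepancy (MMD) of the Mat\'ern kernel of smoothness $3/2$. The two metrics have the same exponent on the cube.

\paragraph{Intrinsic dimension.}
For $1$-Wasserstein distance, the private exponent $1/d$ improves to $1/k$ under several notions of intrinsic dimension $k$ \cite{he2026,zare2026,mcmillan2026}. These guarantees transfer to $d_{\NN}\le W_1$. For data on a $k$-dimensional surface, the known upper exponents are thus $1/k$ and $\min\{1,\frac{d+3}{2d}\}$. A flat $k$-dimensional cube shows that no exponent above $\min\{1,\frac{k+3}{2k}\}$ is possible.

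\paragraph{Discrepancy and approximation.}
The exponent $\frac{d+3}{2d}$ also describes the approximation of measures by few atoms in $\|\cdot\|_{\NN}$, a form of zonoid approximation \cite{matousek1996,siegel2023}. Those proofs combine geometric partitions with partial colorings in the ambient space. They do not exploit a curved support of lower dimension.

This leaves the following question:
\emph{When does the ReLU rate on a $k$-dimensional surface equal the rate on a $k$-dimensional cube, and what is it otherwise?}

\subsection{Surfaces and main results}

For $r\ge1$, the $\cC^r$ norm bounds the derivatives through order $\lceil r\rceil-1$ and the H\"older seminorm of the highest ones, with exponent $r+1-\lceil r\rceil$. In particular, $\cC^1$ denotes the Lipschitz class.

\begin{definition}[Surfaces]
A \emph{$(k,r)$-surface with bound $B$} is a union of at most $B$ sets $\Phi([0,1]^k)$, where $\Phi:[0,1]^k\to\Omega$ and $\|\Phi\|_{\cC^r}\le B$.
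\end{definition}

This model includes the ranges of generative maps with $k$ latent variables. Write $\cR_{\NN}(S)$ for the minimax risk on $S^n$ when the set $S$ is public, and put
\begin{equation}\label{eq:gamma}
 \gamma=\min\Big\{1,\ \frac{k+3}{2k}-\Big(\frac32-r\Big)_+\Big(\frac1k-\frac1d\Big)\Big\},
 \qquad c_0=\frac1{8(e-1)}.
\end{equation}

\begin{theorem}[ReLU rates on surfaces]\label{thm:main}
Fix integers $1\le k\le d$ and a real $r\ge1$. Let $0<\eps\le1$ and $N=n\eps\ge2$.

\textup{(a)} There is a $(k,r)$-surface $S$, depending only on $k,r,d$, such that for $0\le\delta\le c_0(e^\eps-1)$,
\[
 \cR_{\NN}(S)\ge c_{k,r,d}\,N^{-\gamma}(\log N)^{-4}.
\]
If $d\ge2k$, then $S$ can be taken to be the graph of a continuously differentiable function on $[0,1]^k$.

\textup{(b)} There is an $(\eps,0)$-DP mechanism on $\Omega^n$, depending only on $d,n,\eps,m$, with the following property. For every $\eta>0$ and every database $X$ on a $(k,r)$-surface with bound $B$, its output $Y\in\Omega^m$ satisfies
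\[
 \E\,d_{\NN}(p_X,p_Y)\le C_{k,r,d,B,\eta}\,N^{-\gamma+\eta}
 +4\sqrt{2\log(2d+2)/m}.
\]
\end{theorem}

Taking $m\ge N^2$ makes the last term harmless. Neither knowledge of the surface nor a small positive $\delta$ changes the exponent. For example, three-dimensional surfaces of class $\cC^{3/2}$ allow error $N^{-1+o(1)}$ in every ambient dimension. In each dimension $d\ge6$, some continuously differentiable three-dimensional graph forces error $N^{-5/6-1/(2d)-o(1)}$.

\paragraph{Utility rates.}
Table~\ref{tab:rates} compares the metrics. On the surface in Theorem~\ref{thm:main}(a), with $3\le k<d$ and $r<3/2$, the ReLU risk exceeds the Mat\'ern-$3/2$ risk by a power of $N$. Hence the comparison \eqref{eq:comparison}, which gives the right exponent on the cube, does not give it on rough surfaces.

\begin{table}[ht]
\centering
\caption{Minimax exponents in $n\eps$. Each entry is to be capped at one.}\label{tab:rates}
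\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{@{}llll@{}}
\toprule
Kernel or IPM & Full cube \cite{dhz} & Surface, $r\ge3/2$ & Surface, $1\le r\le3/2$\\
\midrule
Mat\'ern, $\nu>0$ & $\frac12+\frac\nu d$ & $\frac12+\frac\nu k$ & $\frac12+\frac\nu k$\\
Laplace, ReLU NTK, $\SW_1$ & $\frac12+\frac1{2d}$ & $\frac12+\frac1{2k}$ & $\frac12+\frac1{2k}$\\
ReLU IPM & $\frac12+\frac3{2d}$ & $\frac12+\frac3{2k}$ & $\frac12+\frac rk+\frac{3-2r}{2d}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Computational cost and limitations.}
Our mechanism searches over exponentially many candidates. Unlike the algorithms of \cite{dhz}, it is not claimed to run in polynomial time. The ReLU bounds match up to $N^{o(1)}$, so we do not determine the logarithmic factors. For $k<d<2k$ and $r<3/2$, our hard surface intersects itself, and we do not determine the exponent for the smaller class of graphs in that range.

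\paragraph{Earlier methods.}
The last step of the lower bound is the Assouad argument of \cite[Theorem~C.2]{dhz}. The upper bound removes atoms by partial coloring, as in \cite{matousek1996,siegel2023}, and refines cuttings hierarchically, as in \cite{chazelle1993}. The mechanism combines exponential selection from a net \cite{mcsherry2007,blum2013}, inverse-sensitivity scores \cite{asi2020}, and Lepski's method \cite{lepski1990}. For general query classes, the square-root rate under pure DP was obtained in \cite{fitzsimons2026}. The number $3/2$ is also the limiting smoothness for the action of the absolute value on $L^2$ Sobolev spaces \cite{bourdaud1991}. The new ingredients are the hard surface, a cutting lemma for perturbed hyperplanes, and the resulting approximation bound for arbitrary point sets on a surface.

\section{Setup and notation}

A mechanism $\mathcal M$ is $(\eps,\delta)$-DP if
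$\mathbb P(\mathcal M(X)\in E)\le e^\eps\,\mathbb P(\mathcal M(X')\in E)+\delta$
for all events $E$ and all databases differing in one row. We assume $0<\eps\le1$ and $N\ge2$ throughout.

\paragraph{Minimax risk.}
For $S\subset\Omega$, let
\[
 \cR_{\NN}(S)=\inf_{\mathcal M}\sup_{X\in S^n}\E\,d_{\NN}(p_X,\mathcal M(X)).
\]
Here $\mathcal M$ may depend on $S$, needs to be $(\eps,\delta)$-DP only on $S^n$, and returns any probability measure on $\Omega$. Lower bounds assume $0\le\delta\le c_0(e^\eps-1)$ unless stated otherwise.

\paragraph{Notation.}
We write $\osc_Ef=\sup_Ef-\inf_Ef$. For a finite set $Z$, the space $L^2(Z)$ uses the uniform probability measure. For a signed measure $\rho$ on $Z$, $\|\rho\|_2$ is the Euclidean norm of its weights. Constants $c,C$ may depend on the dimensions, the smoothness parameters, $B$ and $\eta$. They never depend on $N$, on the approximation size $M$, or on the choice of points. Note that $\cL$ is exactly the set of affine functions bounded by one on $\Omega$.

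\paragraph{Kernels.}
The Mat\'ern kernel $K_{\nu,\ell}$ has unit diagonal and spectral density comparable to $(1+\|\omega\|_2^2)^{-\nu-d/2}$. Its reproducing kernel Hilbert space is the Sobolev space $H^{\nu+d/2}$. The Laplace kernel is the case $\nu=1/2$. The ReLU neural tangent kernel (NTK) and the sliced distance $\SW_1$ are those of \cite{dhz}.

\section{Specifications and minimax rates}

\subsection{A mechanism for compressible supports}

Let $\|\rho\|=\sup_{f\in\mathcal F}|\int f\,d\rho|$, where the functions in $\mathcal F$ are bounded by one and share a H\"older modulus of continuity.

\begin{definition}[Compressible sets]
A set $S\subset\Omega$ is \emph{$(A,\tau)$-compressible} if, for every integer $M\ge1$, every finitely supported probability measure on $S$ is within distance $AM^{-\tau}$ of a probability measure on $\Omega$ with at most $M$ atoms.
\end{definition}

\begin{proposition}[Adaptive private synthesis]\label{prop:mechanism}
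There is an $(\eps,0)$-DP mechanism on $\Omega^n$, depending only on $\mathcal F,d,n,\eps$, that returns a probability measure $q$ with the following property. For all $A\ge1$ and $0<\tau\le1$, and every database $X$ on an $(A,\tau)$-compressible set,
\[
 \E\|p_X-q\|\le C_{\mathcal F,d}\,A\,N^{-\tau}(\log N)^4.
\]
\end{proposition}

\subsection{ReLU IPMs}

For $1\le r\le3/2$, define
\begin{equation}\label{eq:alpha}
 \alpha=\frac rk+\frac{3/2-r}{d},
 \qquad\text{so that}\qquad \gamma=\min\{1,\tfrac12+\alpha\}.
\end{equation}
The following estimate is the main step of the upper bound.

\begin{theorem}[Linear approximation of neurons]\label{thm:width}
Let $1\le k\le d$, $1\le r\le3/2$, $\eta>0$ and $M\ge1$. For every finite subset $Z$ of a $(k,r)$-surface with bound $B$, there is a subspace $V\subset L^2(Z)$ with
\[
 \dim V\le M,\qquad
 \sup_{f\in\cL}\dist(\sigma(f),V)\le CM^{-\alpha+\eta}.
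\]
Consequently, the surface is $(C,\gamma-\eta)$-compressible for $\|\cdot\|_{\NN}$ whenever $0<\eta<\gamma$.
\end{theorem}

The difficulty is that $Z$ is arbitrary. All its points may lie near the kink of one neuron, so volume estimates for neighborhoods of kinks are of no use. We split each neuron into pieces according to the size of its output. Small pieces are handled by partitions of $\R^d$. Larger pieces are handled by partitions of the parameter cube, where hyperplane sections become perturbed hyperplanes.

The matching example fills a thin $d$-dimensional box with corrugations. At parameter scale $\lambda$, a $\cC^r$ map can make $\lambda^{-k}$ folds of height $\lambda^r$. If $\lambda^{-k}=L^{d-k}$ and each fold carries $L^k$ points, we obtain $L^d$ points that are $c/L$-separated after rescaling the box. By homogeneity, neurons resolve this configuration at the cost of a factor $\lambda^r$. With $L^d\asymp N$, the error is
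\[
 \lambda^rN^{-\frac{d+3}{2d}}\asymp N^{-1/2-\alpha}.
\]

\subsection{Covering dimension and powers of ReLU}

The same arguments treat sets with no parametrization, and smoother activations. From here on we state upper bounds for the private measure $q$, before sampling records.

\begin{theorem}[Covering dimension]\label{thm:covering}
Let $0<D<d$ and $\gamma_D=\min\{1,\frac12+\frac1D+\frac1{2d}\}$. Suppose that $S\subset\Omega$ can be covered by $Bh^{-D}$ sets of diameter $h$ for every $0<h\le1$. For $X\in S^n$, the mechanism of Proposition~\ref{prop:mechanism} satisfies
$\E\,d_{\NN}(p_X,q)\le CN^{-\gamma_D+\eta}$ for every $\eta>0$.
One such set, with $B$ depending only on $d,D$, has $\cR_{\NN}(S)\ge cN^{-\gamma_D}$.
\end{theorem}

\begin{theorem}[Powers of ReLU]\label{thm:powers}
Replace $\sigma$ by $\sigma^\beta$, for a fixed integer $\beta\ge1$, and put
\[
 \gamma^{(\beta)}=\min\Big\{1,\ \frac{k+2\beta+1}{2k}
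 -\Big(\frac12-\beta(r-1)\Big)_+\Big(\frac1k-\frac1d\Big)\Big\}.
\]
The mechanism of Proposition~\ref{prop:mechanism} has error at most $CN^{-\gamma^{(\beta)}+\eta}$ on every $(k,r)$-surface with bound $B$. One such surface has minimax risk at least $cN^{-\gamma^{(\beta)}}(\log N)^{-4\beta}$.
\end{theorem}

The smoothness threshold is therefore $1+\frac1{2\beta}$ in general.

\subsection{Kernels and sliced Wasserstein-1}

\begin{proposition}[Metrics with intrinsic rates]\label{prop:kernels}
Let $X$ lie on a $(k,1)$-surface with bound $B$. For Mat\'ern MMD, the mechanism of Proposition~\ref{prop:mechanism} satisfies
\[
 \E\MMD_{K_{\nu,\ell}}(p_X,q)\le CN^{-\min\{1,\frac12+\frac\nu k\}}(\log N)^4.
\]
With $\nu=1/2$, the same bound holds for NTK MMD and, if $d\ge2$, for $\SW_1$. For $\delta\le\eps/100$, these exponents are optimal already on a flat $k$-dimensional cube.
\end{proposition}

\appendix

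\paragraph{Organization of the appendices.}
Appendix~\ref{app:lower} constructs the hard surface and proves Theorem~\ref{thm:main}(a). Appendix~\ref{app:width} proves the cutting lemma and Theorem~\ref{thm:width}. Appendix~\ref{app:mechanism} gives the mechanism and proves Theorem~\ref{thm:main}(b). Appendix~\ref{app:extensions} contains the remaining proofs.

\section{Minimax lower bound}\label{app:lower}

\subsection{From separated points to private risk}

The first lemma is the argument of \cite[Theorem~C.2]{dhz}, stated for a general IPM.

\begin{lemma}[Assouad bound]\label{lem:assouad}
Let $Z\subset S$ have at least $2\kappa$ points, where $1\le\kappa\le N/2$ is an integer. Suppose that $\|\rho\|\ge\mu\|\rho\|_2$ for every signed measure $\rho$ on $Z$ of total mass zero. Then the minimax risk on $S^n$ in $\|\cdot\|$ is at least $c\mu\sqrt\kappa/N$.
\end{lemma}

\begin{proof}
Choose $\kappa$ disjoint pairs in $Z$ and put $g=\lfloor1/\eps\rfloor$. For each pair, an independent fair bit selects one of its points, which is entered $g$ times in the database. Fill the other rows with a fixed point of $Z$.

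Decode the bits by choosing the nearest of these $2^\kappa$ empirical measures to the output. If $H$ bits are wrong, the error is at least $g\mu\sqrt H/(2n)$. Changing one bit changes $g$ rows, and group privacy has parameters $g\eps\le1$ and $\delta(e^{g\eps}-1)/(e^\eps-1)\le1/8$. Each bit is therefore wrong with probability at least $7/[8(e+1)]$. Finally, $\E\sqrt H\ge\E H/\sqrt\kappa$ and $g\ge1/(2\eps)$.
\end{proof}

\begin{lemma}[Affine rescaling]\label{lem:rescale}
Let $0<t,\theta\le1$, and let $\Lambda:\R^d\to\R^l$ be affine with $\|\Lambda x\|_\infty\le2/t$ on $\Omega$. Suppose that $\Lambda$ maps a finite set $Z\subset\Omega$ injectively to a $\theta$-separated subset of $[-1,1]^l$. Then every zero-mass $\rho$ on $Z$ satisfies
\[
 \|\rho\|_{\NN}\ge c_l\,t\,\theta^{3/2}\|\rho\|_2.
\]
\end{lemma}

\begin{proof}
If $f$ is an admissible affine function in dimension $l$, then $(t/2)f\circ\Lambda\in\cL$. Homogeneity gives $\|\rho\|_{\NN}\ge(t/2)\|\rho'\|_{\NN}$, where $\rho'=\Lambda_\#\rho$.

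Let $\varphi$ be smooth, supported in the open ball of radius $1/2$, with $\varphi(0)=1$. Put
\[
 u(x)=\sum_y\rho'(\{y\})\,\varphi\big((x-y)/\theta\big).
\]
The summands have disjoint supports, so $\|u\|_{H^s(\R^l)}\le C\theta^{l/2-s}\|\rho\|_2$ for integers $s\ge0$. Interpolation extends this to $s=(l+3)/2$. The comparison \eqref{eq:comparison} in dimension $l$ now gives
\[
 \|\rho\|_2^2=\int u\,d\rho'
 \le C\|u\|_{H^{(l+3)/2}}\|\rho'\|_{\NN}
 \le C\theta^{-3/2}\|\rho\|_2\,\|\rho'\|_{\NN}.\qedhere
\]
\end{proof}

In particular, $\cR_{\NN}(S)\ge c_S/N$ for every set with at least two points. This gives the cap at one in our exponents, and lets us assume below that $N$ is large.

\subsection{Proof of Theorem~\ref{thm:main}(a)}

If $r\ge3/2$ or $k=d$, take $S=[0,1]^k\times\{0\}$. Apply the two lemmas to a grid of order $N$ points, with $\Lambda$ the projection onto the first $k$ coordinates. This gives the lower bound $cN^{-1/2-3/(2k)}$. Assume from now on that $1\le r<3/2$ and $k<d$.

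\paragraph{Step 1: Folds.}
Choose cubes $Q_j\subset[0,1]^k$, $j\ge1$, with disjoint interiors and sides $a_j=1/(2j^2)$. The cube $Q_j$ will serve resolution $L=2^j$. Fix a smooth function $\zeta:\R^k\to[0,1]$ that is supported in $(-1/2,1/2)^k$ and equals one on $[-1/4,1/4]^k$.

For a subcube $Q\subset Q_j$ with center $z_Q$ and side $\lambda$, and a label $\xi$ with coordinates in $[0,1]$, define the fold
\[
 F_{Q,\xi}(z)=t\,\zeta(u)\,(u,\xi),\qquad
 u=\frac{z-z_Q}{\lambda},\qquad t=\frac{\lambda^r}{j}.
\]
Mark the $L^k$ points of $Q$ with $4Lu\in\{0,\ldots,L-1\}^k$. At these points the fold equals $t(u,\xi)$.

The first and second derivatives of a fold are bounded by $C\lambda^{r-1}/j$ and $C\lambda^{r-2}/j$. Its $\cC^r$ norm is thus at most $C/j$. We use finitely many folds in each $Q_j$, on cubes with disjoint interiors. Their sum and its gradient converge uniformly, so the sum is continuously differentiable. It has bounded $\cC^r$ norm, since a segment leaving one of the cubes passes through a boundary point where the gradient vanishes. Its coordinates lie in $[-1,1]$.

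\paragraph{Step 2: A surface for every $d>k$.}
Divide $Q_j$ into $\lceil L^{(d-k)/k}\rceil^k$ equal subcubes. Give $L^{d-k}$ of them distinct labels in $\{0,1/L,\ldots,(L-1)/L\}^{d-k}$. Let $\Phi$ be the sum of the resulting folds over all $j$, and put $S=\Phi([0,1]^k)$. The map $\Lambda x=x/t$ sends the images of the marked points of $Q_j$ to $L^d$ points of $\Omega$ that are $1/(4L)$-separated.

\paragraph{Step 3: A graph when $d\ge2k$.}
Divide $Q_j$ into $L^k$ equal blocks. In each block, take the concentric cube of half the side and divide it into $\lceil L^{(d-2k)/k}\rceil^k$ equal subcubes. Give $L^{d-2k}$ of them distinct labels in $\{0,1/L,\ldots,(L-1)/L\}^{d-2k}$. The label is empty when $d=2k$. The folds now take values in $\R^{d-k}$. Let $\phi$ be their sum and let $S$ be its graph.

There are $L^k\cdot L^{d-2k}\cdot L^k=L^d$ marked points over $Q_j$. Put
\[
 \Lambda(z,y)=\big((z-z_{Q_j})/a_j,\ y/t\big).
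\]
This map sends the marked points of the graph into $\Omega$. Since $t\le a_j$, it is bounded by $2/t$ on $\Omega$. Images of points from different blocks are $1/(2L)$-separated in the first component. Images of points from the same block have different values of $(u,\xi)$, and so are $1/(4L)$-separated in the second.

\paragraph{Step 4: Choosing the resolution.}
In both constructions $\lambda\asymp a_jL^{-(d-k)/k}$, so
\[
 t\ge c\,j^{-4}L^{-r(d-k)/k}.
\]
Take the largest $j$ with $L^d\le N$. Lemmas~\ref{lem:assouad} and~\ref{lem:rescale}, with $\kappa=L^d/2$, give
\[
 \cR_{\NN}(S)\ge c\,tL^{-3/2}N^{-1/2}
 \ge c\,(\log N)^{-4}N^{-\frac12-\frac rk+\frac rd-\frac3{2d}}.
\]
Together with the bound $c/N$, this proves the claim. \qed

\section{Cuttings and approximation on surfaces}\label{app:width}

\subsection{Cuttings for perturbed hyperplanes}

We use the weighted cutting theorem \cite{cf1990,matousek1991} in the following form. Let $\pi$ be a finitely supported probability distribution on hyperplanes in $\R^l$, and let $K\ge1$. Any full-dimensional simplex is a union of at most $C_lK^l$ closed full-dimensional simplices, each crossed with probability at most $1/K$. Here a hyperplane \emph{crosses} a simplex if it meets the interior.

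Zero sets of Lipschitz functions admit no such partitions in general. The next lemma recovers the exponent $k$ by allowing a second outcome, in which the function is almost constant on the cell. It places no bound on the slope of the affine part.

\begin{lemma}[Perturbed cuttings]\label{lem:cutting}
Let $\pi$ be a finitely supported distribution on pairs $(\ell,g)$, where $\ell$ is affine on $\R^k$ and $g$ is $1$-Lipschitz on $[0,1]^k$. Let $R\ge1$ and $\eta>0$. The cube is a union of at most $CR^{k+\eta}$ simplices of diameter at most $C/R$, where $C=C(k,\eta)$, with the following property. For each simplex $\Delta$, with probability at least $1-1/R$,
\[
 \textup{(i)}\quad |\ell+g|\ge2/R\ \text{ on }\Delta,
 \qquad\text{or}\qquad
 \textup{(ii)}\quad \osc_\Delta\ell\le C/R.
\]
\end{lemma}

\begin{proof}
Fix an integer $K\ge2$ and put $J=\lceil\log_KR\rceil$. Call a pair \emph{active} for a simplex $\Delta$ at level $j$ if it satisfies neither (i) nor
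\begin{equation}\label{eq:flat}
 \osc_\Delta\ell\le2(\sqrt k+2)K^{1-j}.
\end{equation}
For $0\le j\le J$, we construct a cover by at most $k!\,(C_kK^k)^j$ simplices. Each has diameter at most $\sqrt kK^{-j}$, and its active pairs have probability at most $K^{-j}$. At level zero, triangulate the cube.

Let $\Delta$ be at level $j<J$, so that $K^{-j}>1/R$. Fix $z_\Delta\in\Delta$ and put $t=(\sqrt k+2)K^{-j}$. To each active pair, whose $\ell$ is necessarily nonconstant, associate the two hyperplanes
\[
 \{\ell+g(z_\Delta)=t\},\qquad \{\ell+g(z_\Delta)=-t\}.
\]
Give each of them one quarter of the conditional probability of the pair, given that it is active. Let $b_0,\ldots,b_k$ be the barycentric coordinates of $\Delta$. Spread the remaining weight, which is at least $1/2$, equally over the $(k+1)^2K$ hyperplanes
\[
 \Big\{b_i=\frac{v}{(k+1)K}\Big\},\qquad 0\le i\le k,\quad 1\le v\le(k+1)K.
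\]
Apply the cutting theorem inside $\Delta$ with parameter $4(k+1)^2K$. This gives at most $C_kK^k$ children $\Delta'$.

Each barycentric hyperplane is too heavy to cross a child. Hence $\osc_{\Delta'}b_i\le1/((k+1)K)$ for every $i$, and
\begin{equation}\label{eq:shrink}
 \osc_{\Delta'}u\le K^{-1}\osc_\Delta u
 \qquad\text{for every affine }u.
\end{equation}
Thus diameters shrink by a factor $K$, and inactive pairs stay inactive.

For a fixed child, an active pair has a crossing hyperplane with conditional probability at most $1/K$. If it has none, then on $\Delta'$ the function $\ell+g(z_\Delta)$ stays in one of $(-\infty,-t]$, $[t,\infty)$ or $[-t,t]$. In the first two cases,
\[
 |\ell+g|\ge t-\sqrt kK^{-j}=2K^{-j}\ge2/R.
\]
In the third, $\osc_{\Delta'}\ell\le2t$, which is \eqref{eq:flat} at level $j+1$. The pair is then inactive, and the induction is complete.

At level $J$, we have $K^{-J}\le1/R$, and \eqref{eq:flat} gives (ii). Choose $K$ so that $C_k\le K^\eta$. The number of simplices is then at most $k!\,(KR)^{k+\eta}$.
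\end{proof}

\subsection{From averaged to uniform approximation}

The partitions above depend on a distribution of test functions. A standard minimax argument removes this dependence.

\begin{lemma}[Averaging]\label{lem:average}
Let $\mathcal G\subset L^2(Z)$. Suppose that for every finitely supported distribution $\pi$ on $\mathcal G$, some subspace $V_\pi$ of dimension at most $M$ satisfies $\E_{g\sim\pi}\dist(g,V_\pi)^2\le a^2$. Then a single subspace $V$ of dimension at most $2M$ satisfies $\dist(g,V)\le\sqrt2a$ for all $g\in\mathcal G$.
\end{lemma}

\begin{proof}
The self-adjoint operators with $0\preceq P\preceq I$ and $\tr P\le M$ form a compact convex set containing the projections onto the $V_\pi$. By the minimax theorem, for each finite subset of $\mathcal G$ some such $P$ satisfies $\langle g,(I-P)g\rangle\le a^2$ on that subset. By compactness, one $P$ works for all of $\mathcal G$. Let $V$ be spanned by its eigenvectors with eigenvalues at least $1/2$. Then $\dim V\le2M$ and $\dist(g,V)^2\le2\langle g,(I-P)g\rangle$.
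\end{proof}

\begin{lemma}[Halfspaces]\label{lem:halfspace}
For finite $Z\subset\R^d$ and $M\ge1$, there is a subspace of $L^2(Z)$ of dimension at most $CM$ within distance $CM^{-1/(2d)}$ of every halfspace indicator and of the constant one.
\end{lemma}

\begin{proof}
Take a distribution on these indicators. Represent each trace on $Z$ by a hyperplane that avoids $Z$. Apply the cutting theorem, with $K=M^{1/d}$, to a simplex containing $Z$, and assign each point to one of the resulting simplices. An indicator is constant on every cell that its hyperplane does not cross. Its expected squared distance to the piecewise constant functions is therefore at most $1/K$. Apply Lemma~\ref{lem:average}.
\end{proof}

\subsection{Proof of the approximation bound in Theorem~\ref{thm:width}}

By taking direct sums, it suffices to treat one map $\Phi$. Fix a preimage in $[0,1]^k$ for each point of $Z$. We may assume $M\ge2$. Put
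\[
 h=M^{-1/k},\qquad T=M^\eta,\qquad w_*=h^rM^{(r-1)/d}\le h.
\]

\paragraph{Step 1: Decomposing the activation.}
Choose a smooth $\varphi$ supported in $[1/2,2]$ with $\sum_{j\in\mathbb Z}\varphi(2^jt)=1$ for $t>0$, and set $\psi(t)=t\varphi(t)$. For $f\in\cL$,
\begin{equation}\label{eq:dyadic}
 \sigma(f)=\sum_{w\in\{1,1/2,1/4,\ldots\}}w\,\psi(f/w)\qquad\text{on }\Omega.
\end{equation}
Fix an integer $P\ge\alpha/\eta$. By Taylor's theorem for $\psi$, on any set $E$ with $\osc_Ef\le Cw/T$, the function $\psi(f/w)$ is uniformly within
\begin{equation}\label{eq:taylor}
 CT^{-P}\le CM^{-\alpha}
\end{equation}
of a polynomial of degree less than $P$ in the \emph{ambient} coordinates. This uses no smoothness of $\Phi$. For a partition of $Z$ into $J$ cells, these piecewise polynomials form a space of dimension at most $CJ$.

\paragraph{Step 2: Small values, $w\le w_*$.}
We have
\[
 \psi(f/w)=\int\psi'(s)\,\mathbf1_{\{f>ws\}}\,ds.
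\]
The subspace of Lemma~\ref{lem:halfspace} therefore approximates the sum of all these terms in \eqref{eq:dyadic} within
$Cw_*M^{-1/(2d)}=CM^{-\alpha}$.

\paragraph{Step 3: Large values, $w\ge h$.}
Partition the parameter cube into at most $CMT^k$ cubes of side at most $h/T$. On each, $f\circ\Phi$ oscillates by at most $Cw/T$. By \eqref{eq:taylor}, one space of dimension $CMT^k$ approximates the sum of these terms within $CM^{-\alpha}$. A term with $w=w_*=h$ is counted only in Step~2.

\paragraph{Step 4: Intermediate values, $w_*<w<h$.}
This range is empty if $r=1$. Otherwise define $R$ and $s$ by
\[
 w=h^rR^{r-1},\qquad s=Rh.
\]
Then $M^{1/d}<R<1/h$, $s<1$, and $s^r=Rw$.

Cover $[0,1]^k$ by at most $(2/s)^k$ subcubes $z_Q+s[0,1]^k$. The gradient of $\Phi$ is H\"older continuous with exponent $r-1$. Subtracting the first-order Taylor polynomial at $z_Q$ therefore gives
\[
 f(\Phi(z_Q+su))=B's^r\big(\ell(u)+g(u)\big),\qquad u\in[0,1]^k,
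\]
where $\ell$ is affine, $g$ is $1$-Lipschitz, and $B'\ge1$ depends only on $B,k,d$.

Fix a finitely supported distribution of $f\in\cL$. In each subcube, apply Lemma~\ref{lem:cutting} to the induced distribution of $(\ell,g)$. Split each resulting simplex by a barycentric grid into at most $CT^k$ cells. As in \eqref{eq:shrink}, this reduces its diameter and all affine oscillations by a factor $T$. The total number of cells is at most
\[
 Cs^{-k}R^{k+\eta}T^k=CMR^\eta T^k\le CM^{1+(k+1)\eta}.
\]
Assign each point of $Z$ to one cell containing its preimage.

Fix a cell. In case (i) of the lemma, $|f\circ\Phi|\ge2B's^r/R\ge2w$ on it, so $\psi(f/w)$ vanishes there. In case (ii), both $\ell$ and $g$ oscillate by at most $C/(RT)$. Hence $f\circ\Phi$ oscillates by at most $Cw/T$, and \eqref{eq:taylor} applies. With the remaining probability, at most $1/R$, we use the zero polynomial and incur a bounded error.

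Average over $Z$ and apply Lemma~\ref{lem:average}. We obtain a subspace of dimension $CM^{1+(k+1)\eta}$ that approximates $w\psi(f/w)$, for every $f\in\cL$, within $C(wR^{-1/2}+M^{-\alpha})$. Since $r\le3/2$ and $R>M^{1/d}$,
\begin{equation}\label{eq:balance}
 wR^{-1/2}=h^rR^{r-3/2}\le h^rM^{(r-3/2)/d}=M^{-\alpha}.
\end{equation}

\paragraph{Step 5: Summing the scales.}
There are $O(\log M)$ intermediate values of $w$. The sum of all the subspaces has dimension at most $CM^{1+(k+1)\eta}\log M$, and it approximates every neuron within $CM^{-\alpha}\log M$. Since $\eta$ is arbitrary, renaming $M$ and $\eta$ gives the stated bound. \qed

\subsection{Compression by partial coloring}

\begin{lemma}[Removing atoms]\label{lem:remove}
Fix $A\ge1$, $\tau>0$, $c_1>0$ and $M_0\ge1$. Suppose that for every $Z\subset S$ with $M=|Z|\ge M_0$ and all weights $0<\mu_z\le1/M$, there is $\chi\in[-1,1]^Z$ with at least $c_1M$ coordinates in $\{-1,1\}$ such that
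\[
 \sum_z\chi_z\mu_z=0,\qquad
 \Big\|\sum_z\chi_z\mu_z\delta_z\Big\|\le AM^{-\tau}.
\]
Then $S$ is $(CA,\tau)$-compressible, with $C=C(\tau,c_1,M_0)$.
\end{lemma}

\begin{proof}
Given a probability measure with $J$ atoms, let $Z$ consist of its $M=\lfloor J/2\rfloor$ lightest atoms. Each has mass at most $1/M$. Replace $\mu_z$ by $(1+\chi_z)\mu_z$ on $Z$. The result is a probability measure. After changing the sign of $\chi$ if necessary, it has at least $c_1M/2$ fewer atoms. Repeat until the target number of atoms is reached. The support sizes decrease geometrically, so the errors sum to at most a constant times the last bound. Targets of size $O(M_0)$ are covered by the trivial error bound $2$.
\end{proof}

\begin{proof}[Proof of compressibility in Theorem~\ref{thm:width}]
We use the partial coloring theorem of \cite{lovett2015}, with its tolerance sent to zero. Let $v_i\in\R^M$ and $\lambda_i\ge0$ satisfy $\sum_ie^{-\lambda_i^2/16}\le M/16$. Then some $\chi\in[-1,1]^M$ has at least $M/2$ coordinates in $\{-1,1\}$ and satisfies $|\langle\chi,v_i\rangle|\le\lambda_i\|v_i\|_2$ for all $i$.

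Take $Z,\mu$ as in Lemma~\ref{lem:remove}, with $M$ large. Let $V$ be the approximating subspace of dimension at most $M/64$. Use $\lambda_i=0$ for the vectors $(\mu_zv(z))_z$, where $v$ runs over a basis of $V$ and the constant one.

Next take a net of $\cL$ with uniform accuracy $1/M$ and size $CM^{d+1}$. For $f$ in the net, let $e_f$ be the residual of $\sigma(f)$ after projection onto $V$. The vector $(\mu_ze_f(z))_z$ has Euclidean norm at most $CM^{-1/2-\alpha+\eta}$. Use $\lambda_i=C\sqrt{\log M}$ for these vectors. The hypothesis of the coloring theorem holds, and we obtain
\[
 \Big\|\sum_z\chi_z\mu_z\delta_z\Big\|_{\NN}
 \le CM^{-1/2-\alpha+\eta}\sqrt{\log M}+M^{-1}.
\]
Apply Lemma~\ref{lem:remove} and rename $\eta$.
\end{proof}

\section{The private mechanism}\label{app:mechanism}

\begin{proof}[Proof of Proposition~\ref{prop:mechanism}]
We maintain an estimate that is accurate for some database near $X$ in Hamming distance. Each release halves that distance.

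\paragraph{Step 1: Public candidates.}
Put $I=\lceil\log_2N\rceil$. Choose a grid $G\subset\Omega$ of size at most $N^C$ such that rounding a point to $G$ costs at most $1/N$ in $\|\cdot\|$. Let $\mathcal A_M$ be the set of sums of $M$ point masses on $G$, with weights in $[0,1]$ that are multiples of $\lceil N\rceil^{-2}$. Then $\log|\mathcal A_M|\le CMI$. For $M\le N$, every subprobability measure with at most $M$ atoms is within $2/N$ of $\mathcal A_M$.

For a large constant $C_0$, set
\[
 t_i=2^{-i},\qquad M_i=\lfloor Nt_i/(C_0I^3)\rfloor.
\]
Let $i_*$ be the last index $i\ge1$ with $M_i\ge1$, or zero if there is none. Then $i_*\le I$ and $t_{i_*}\le2C_0I^3/N$.

Call $X\in\Omega^n$ \emph{$b$-good} if, for all $1\le i\le i_*$ and every set $U$ of at most $nt_{i-1}$ rows, the measure $n^{-1}\sum_{j\in U}\delta_{x_j}$ is within $b$ of $\mathcal A_{M_i}$. We use the at most $I$ powers of two $b\in[2/N,1]$. Every database is $1$-good, and the all-zero database $X_0$ is $b$-good for all these $b$.

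Suppose that $X$ lies on an $(A,\tau)$-compressible set. Its subdatabases at stage $i$ are within $At_{i-1}M_i^{-\tau}+2/N$ of $\mathcal A_{M_i}$. Since $\tau\le1$, the smallest listed $b$ for which $X$ is good satisfies
\begin{equation}\label{eq:bstar}
 b_*\le CAI^3N^{-\tau}.
\end{equation}

\paragraph{Step 2: Private releases.}
Write $d_H(X,X')$ for the fraction of rows that differ. For each listed $b$, start with $y_0=p_{X_0}$. At stage $i=1,\ldots,i_*$, give $u\in\mathcal A_{M_i}-\mathcal A_{M_i}$ the score
\[
 s_i(X,u)=\min\big\{d_H(X,X'):\ X'\text{ is $b$-good},\ \|p_{X'}-y_{i-1}-u\|\le2ib\big\},
\]
with value one if the set is empty. Select $u$ with probability proportional to $\exp(-Ns_i(X,u)/(2I^2))$, and put $y_i=y_{i-1}+u$.

Given earlier outputs, the score is either constant or the Hamming distance to a fixed compact set. It is thus measurable and has sensitivity at most $1/n$ on all of $\Omega^n$. Each selection is $(\eps/I^2)$-DP \cite{mcsherry2007}. There are at most $I^2$ selections, so the transcript is $\eps$-DP.

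\paragraph{Step 3: Accuracy for a good database.}
Suppose that $X$ is $b$-good. We claim that after stage $i$, except with probability $iN^{-3}$, some $b$-good $X_i$ satisfies
\[
 d_H(X,X_i)\le t_i,\qquad \|p_{X_i}-y_i\|\le2ib.
\]
This holds for $i=0$. Assume that it holds for $i-1$. Then $p_X-p_{X_{i-1}}$ is the difference of two subdatabase measures, each on at most $nt_{i-1}$ rows. Both databases are good, so this difference is within $2b$ of some candidate $u$. That candidate has score zero. The probability of selecting a score above $t_i$ is therefore at most
\[
 |\mathcal A_{M_i}|^2e^{-Nt_i/(2I^2)}
 \le e^{CM_iI-C_0M_iI/2}\le N^{-3}
\]
for large $C_0$. This proves the claim. On the success event, the final estimate $y^b=y_{i_*}$ satisfies
\[
 \|p_X-y^b\|\le e(b),\qquad e(b)=2Ib+2t_{i_*}.
\]

\paragraph{Step 4: Adaptation and recovery.}
Let $\widehat b$ be the smallest listed $b$ such that $\|y^b-y^{b'}\|\le2e(b')$ for all listed $b'\ge b$. Except with probability $I^2N^{-3}$, all runs with $b\ge b_*$ succeed. Then $b_*$ passes the test, so $\widehat b\le b_*$ and $\|p_X-y^{\widehat b}\|\le3e(b_*)$.

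Return a probability measure $q$ on $G$ nearest to $y^{\widehat b}$. This is postprocessing. Its error is at most $6e(b_*)+1/N$ on the success event, and at most $2$ always. Now use \eqref{eq:bstar}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
If $r>3/2$, the surface is also a $(k,3/2)$-surface with a comparable bound, and $\gamma$ is unchanged. Theorem~\ref{thm:width} and Proposition~\ref{prop:mechanism} therefore give $\E\,d_{\NN}(p_X,q)\le CN^{-\gamma+\eta}$ for every $r\ge1$ and $\eta>0$. Draw $m$ independent records from $q$. By \cite[Appendix~G]{dhz}, this adds expected error at most $4\sqrt{2\log(2d+2)/m}$.
\end{proof}

\section{Other supports and metrics}\label{app:extensions}

\begin{proof}[Proof of Theorem~\ref{thm:covering}]
For the upper bound, repeat the proof of Theorem~\ref{thm:width} with $w_*=h=M^{-1/D}$ and $\alpha=\frac1D+\frac1{2d}$. There are no intermediate scales. In Step~3, use a cover of $S$ by $BMT^D$ sets of diameter $h/T$. Compression and Proposition~\ref{prop:mechanism} then apply as before.

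For the lower bound, put $L_j=2^j$ and $t_j=L_j^{1-d/D}$, and let
\[
 S=\bigcup_{j\ge1}Z_j,\qquad
 Z_j=t_j\{0,1/L_j,\ldots,(L_j-1)/L_j\}^d.
\]
Given $0<h\le1$, let $j$ be the first index with $L_j^d>h^{-D}$. The earlier grids have $O(h^{-D})$ points in total. All the others lie in a cube of side $t_j<hL_j$, which is covered by $CL_j^d=O(h^{-D})$ sets of diameter $h$. Thus $S$ satisfies the covering condition. Apply Lemmas~\ref{lem:assouad} and~\ref{lem:rescale} to the largest grid with $L_j^d\le N$, using $\Lambda x=x/t_j$. The risk is at least
\[
 c\,t_jL_j^{-3/2}N^{-1/2}\asymp N^{-\frac12-\frac1D-\frac1{2d}}.
\]
It is also at least $c/N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:powers}]
For the upper bound, we may assume $r\le1+1/(2\beta)$. In the proof of Theorem~\ref{thm:width}, take $\psi(t)=t^\beta\varphi(t)$, so that the weights in \eqref{eq:dyadic} become $w^\beta$. Keep $h,w_*,R,s$ unchanged and set
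\[
 \alpha=\frac{\beta r}k+\frac{1/2-\beta(r-1)}d.
\]
The small values contribute $Cw_*^\beta M^{-1/(2d)}=CM^{-\alpha}$. Inequality \eqref{eq:balance} becomes
\[
 w^\beta R^{-1/2}=h^{\beta r}R^{\beta(r-1)-1/2}\le M^{-\alpha}.
\]
The other steps, compression and the mechanism are unchanged.

For the lower bound, we use \cite[Theorem~1]{mao2024}. On the unit ball of $\R^l$, the unit ball of $H^{(l+2\beta+1)/2}$ is contained in a constant multiple of the closed symmetric convex hull of the functions $\sigma^\beta(\omega^\top x+b)$, with $\|\omega\|_2=1$ and $|b|\le1$. After a fixed dilation, this replaces \eqref{eq:comparison} in Lemma~\ref{lem:rescale}, whose bound becomes $ct^\beta\theta^{\beta+1/2}\|\rho\|_2$. If $r\ge1+1/(2\beta)$ or $k=d$, use the flat cube. Otherwise the surface of Appendix~\ref{app:lower} has risk at least
\[
 c\,t^\beta L^{-\beta-1/2}N^{-1/2}\ge c\,(\log N)^{-4\beta}N^{-1/2-\alpha}.
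\]
The two-point bound again supplies the cap at one.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:kernels}]
We verify the hypothesis of Lemma~\ref{lem:remove} for the Mat\'ern norm. Let $J$ be the dimension of the space of polynomials on $\R^d$ of degree at most $\lceil\nu\rceil$. For large $M$, cover the surface by at most $M/(2J)$ sets of diameter $h=CM^{-1/k}$. At least half of the $M$ points can then be placed in disjoint groups of size $J+1$, each within one set.

On each group, choose $\chi$ of maximum modulus one such that $\rho=\sum_z\chi_z\mu_z\delta_z$ annihilates these polynomials. Taylor expansion of the exponential gives
\[
 |\widehat\rho(\omega)|\le CM^{-1}\min\{1,h\|\omega\|_2\}^{\lceil\nu\rceil+1}.
\]
Integrating the square against the spectral density yields $\|\rho\|\le CM^{-1}h^\nu$. Multiply the groups by independent random signs. The norm is Hilbertian, so some choice gives total norm at most $CM^{-1/2-\nu/k}$. Lemma~\ref{lem:remove} and Proposition~\ref{prop:mechanism} prove the Mat\'ern bound. The other two bounds follow because NTK MMD is equivalent to Laplace MMD, and $\SW_1\le C\MMD_{K_{1/2,1}}$ \cite[Lemmas~E.7 and~F.1]{dhz}.

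For measures on $[-1,1]^k\times\{0\}$, Mat\'ern MMD equals its $k$-dimensional version, and $\SW_1$ is a constant multiple of its $k$-dimensional version. Replace a private output by the nearest measure in a fine finite net of measures on this cube. This preserves privacy and at most doubles the error, up to the net accuracy. The lower bounds of \cite[Theorems~3.3 and~3.5]{dhz} now apply in dimension $k$. For $\SW_1$ with $k=1$, use Lemma~\ref{lem:assouad} with two points.
\end{proof}

\end{document}
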